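\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{open}{Open problem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title[Isoperimetry and inradius]{On isoperimetry and inradius in convex sets:\\ the sharp Bonnesen inequality in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find, in every dimension, the least perimeter of a convex body with prescribed volume and inradius. The unique minimizer is a drop of constant mean curvature pressed between two parallel hyperplanes. We solve the same problem for the mean width and for all the intermediate quermassintegrals. The inequalities extend to Borel subsets of finite measure of a convex set with given inradius. In particular, among such convex sets the slab minimizes the Poincar\'e-Sobolev constants $\lambda_{1,q}$. The method also gives the sharp logarithmic Sobolev inequality for this class. We do not settle the case of $\lambda_{p,q}$ with $1<p<q$.
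\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $N\ge 2$. The {\it Poincar\'e-Sobolev constants} of an open set $\Omega\subset\R^N$ are
\[
\lambda_{p,q}(\Omega)=\inf\left\{\int_\Omega|\nabla u|^p\,dx\,:\,u\in C^\infty_0(\Omega),\ \|u\|_{L^q(\Omega)}=1\right\},
\]
and its {\it inradius} $R_\Omega$ is the supremum of the radii of the balls it contains. Among convex sets with given inradius, $\lambda_{p,p}$ is minimal for a slab. This is due to Hersch \cite{He} and Protter \cite{Pr} for $p=2$, and to Brasco \cite{Br} for $1<p<+\infty$. For $q<p$ the inradius alone gives no lower bound, and the sharp estimates involve the volume or the perimeter, see \cite{BM,PP,PZ}. For subcritical $q>p$ a lower bound does hold, and \cite[Open problem 1]{Br} asks for the best constant.
\par
At the endpoint $p=1$, the coarea formula leads from this question to a geometric one: {\it how small can the perimeter of a set of given volume be, if the set lies in some convex set of inradius $R$?} In the plane, the answer comes from {\it Bonnesen's inequality} \cite{Bon} for convex bodies,
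\begin{equation}
\label{bonnesen}
R_K\,P(K)\ge |K|+\pi\,R_K^2.
\end{equation}
This is optimal for every value of $|K|/R_K^2$, since all stadiums give equality.
\par
In higher dimension, Wills conjectured that
\[
R_K\,P(K)\ge |K|+(N-1)\,\omega_N\,R_K^N,
\]
where $\omega_N$ is the volume of the unit ball. Bokowski \cite{Bok} and Diskant \cite{Di} proved it. Refinements and versions for other quermassintegrals are due to Diskant, Osserman \cite{Os} and Sangwine-Yager \cite{SY}. For bodies close to a ball, there are the stability estimates of Fuglede \cite{Fu} and of Groemer and Schneider \cite{GS}. We know of no published result that identifies the optimal bound, as \eqref{bonnesen} does, for $N\ge 3$.

\begin{remark}[The obstruction]
If the inradius is replaced by half the minimal width, one can symmetrize inside a fixed slab. However, a simplex does not fit into the slab with the same inradius, and Steiner symmetrization may strictly increase its inradius. Comparisons between a convex set and the slab with the same inradius are known for Brownian motion and stable processes, see \cite{BLM,MH}. These do not involve a volume constraint.
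\end{remark}

\subsection{The results of this paper}
Throughout, we set $n=N-1$ and we fix $k\in\{1,\dots,n\}$. For a Borel set $E\subset\R^N$ and a $k-$dimensional subspace $L$, the {\it essential projection} of $E$ on $L$ is
\[
E_L=\big\{x\in L\,:\,\mathcal H^{N-k}\big(E\cap(x+L^\perp)\big)>0\big\}.
\]
Denoting by $dL$ the invariant probability measure on such subspaces, we put
\[
P_k(E)=\binom Nk\,\frac{\omega_N}{\omega_k}\int\mathcal H^k(E_L)\,dL.
\]
Let $B$ be the open unit ball. For a convex body $K$, the formulas of Steiner and Kubota \cite{Sc} give
\begin{equation}
\label{steiner}
|K+t\,B|=|K|+\sum_{k=1}^{n}P_k(K)\,t^{N-k}+\omega_N\,t^N.
\end{equation}
Thus the numbers $P_k(K)$ are the quermassintegrals, up to normalization. In particular, $P_{N-1}(K)$ is the perimeter and $P_1(K)$ is proportional to the mean width.
\par
The extremal bodies are explicit. For $\tau\ge0$ and $-1<s<1$, we define $b_\tau(s)\ge1$ and $a_\tau(s)>0$ by
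\begin{equation}
\label{ab}
b_\tau^n-b_\tau^{k-1}=\frac{\tau}{(1-s^2)^{n/2}},\qquad a_\tau=\frac{(N-k)\,b_\tau}{n\,b_\tau^{N-k}-(k-1)}.
\end{equation}
Then we set
\[
r_\tau(s)=b_\tau(s)\,\sqrt{1-s^2},\qquad z_\tau(s)=\int_0^s a_\tau(t)\,dt,\qquad R_\tau=z_\tau(1),
\]
and
\[
D_\tau=\big\{(x',z_\tau(s))\in\R^n\times\R\,:\,|x'|<r_\tau(s),\ -1<s<1\big\}.
\]
We call {\it $k-$drop} any dilate of some $D_\tau$. We have $D_0=B$. For $\tau>0$, the set $D_\tau$ is a convex body of revolution with two flat faces and inradius $R_\tau$. The curved part of its boundary has constant Gauss curvature if $k=1$. If $k=N-1$ it has constant mean curvature, and for $N=3$ it is a piece of Delaunay's nodoid \cite{De}. For $N=2$, the drops are the stadiums.

\begin{theorem}
\label{teo:main}
Let $N\ge2$ and $1\le k\le N-1$. Let $\Omega\subset\R^N$ be an open convex set with $R_\Omega<+\infty$, and let $E\subset\Omega$ be a Borel set with $0<|E|<+\infty$. If $|E|>\omega_N R_\Omega^N$, there is exactly one $k-$drop $D$ with
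\[
R_D=R_\Omega\qquad\mbox{and}\qquad|D|=|E|.
\]
If $|E|\le\omega_NR_\Omega^N$, let $D$ be the centered ball of volume $|E|$. Then
\begin{equation}
\label{main}
P_k(E)\ge P_k(D).
\end{equation}
Moreover:
\begin{itemize}
\item if $E$ is convex, equality holds if and only if $E=D$, up to a rigid motion and a null set;
\vskip.1cm
\item for $k=N-1$ we have $P(E)\ge P(D)$, and here the same characterization of equality holds without assuming that $E$ is convex.
\end{itemize}
\end{theorem}

The set $D$ lies in the slab $\R^n\times(-R_\Omega,R_\Omega)$. Hence the slab is an optimal container for all volumes at once. The choice $E=\Omega$ gives the sharp form of \eqref{bonnesen}. It also completes the system of inequalities between volume, perimeter and inradius.

\begin{corollary}
\label{coro:diagram}
For $V\ge\omega_N$, let $I_N(V)$ be the perimeter of the $(N-1)-$drop with inradius $1$ and volume $V$. A convex body in $\R^N$ with inradius $1$, volume $V$ and perimeter $P$ exists if and only if
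\[
V\ge\omega_N\qquad\mbox{and}\qquad I_N(V)\le P\le N\,V.
\]
\end{corollary}

The question of \cite{Br} is posed for $p>1$. The next result answers it at the endpoint $p=1$.

\begin{corollary}
\label{coro:q}
Let $1<q<N/(N-1)$ and $\beta=N/q-N+1$. For every open convex set $\Omega\subset\R^N$ with finite inradius,
\[
\lambda_{1,q}(\Omega)\ge\frac{C_{N,q}}{R_\Omega^\beta},\qquad\mbox{where}\quad C_{N,q}=\min_{\tau\ge0}\frac{R_\tau^\beta\,P(D_\tau)}{|D_\tau|^{1/q}}
\]
and the drops are those with $k=N-1$. Equality holds for slabs and for every drop attaining the minimum.
\end{corollary}

For $p=2$, we can treat the logarithmic version of the problem, which corresponds to $q\searrow2$. For an open set $\Omega\subset\R^N$, we define
\[
\delta(\Omega)=\inf\left\{2\int_\Omega|\nabla u|^2dx-\int_\Omega u^2\log u^2\,dx\,:\,u\in C_0^\infty(\Omega),\ \|u\|_{L^2(\Omega)}=1\right\}-\frac N2\log(2\pi e^2).
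\]
For an interval we use the same definition with $N=1$. The classical logarithmic Sobolev inequality says that $\delta(\R^N)=0$.

\begin{theorem}
\label{teo:log}
For every open convex set $\Omega\subset\R^N$ with finite inradius, we have
\[
\delta(\Omega)\ge\delta\big((-R_\Omega,R_\Omega)\big),
\]
with equality for slabs.
\end{theorem}

\begin{remark}[The method]
Transport proofs of isoperimetric inequalities go back to Knothe and Gromov. See \cite{FMP} for the perimeter, \cite{CW} for quermassintegrals and \cite{CE} for the logarithmic Sobolev inequality. Following Alesker, Dar and Milman \cite{ADM}, we parametrize both $E$ and the ball by gradients of convex functions on $\R^N$.
\par
We add two ingredients. First, the inradius controls a weighted integral of the smallest eigenvalue of the transport. Second, this weight depends on the contact directions of $\Omega$, but it is always a conditional expectation of the weight of the slab. We prescribe the Jacobian of the transport by applying the same conditional expectation to the Jacobian of the drop, and we conclude by Jensen's inequality.
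\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:2} collects the tools we quote and the properties of the drops. The three main estimates are in Section \ref{sec:3}, and Section \ref{sec:4} combines them to prove Theorem \ref{teo:main}. The corollaries are derived in Section \ref{sec:5}. Section \ref{sec:6} contains the proof of Theorem \ref{teo:log} and the question we leave open. An integral identity is proved in the Appendix.

\section{Preliminaries}
\label{sec:2}

\subsection{Notation}
We write $h_\Omega(\nu)=\sup_{x\in\Omega}\langle x,\nu\rangle$ for the support function, $P$ for the distributional perimeter and $\sigma_k$ for the $k-$th elementary symmetric function. For a symmetric matrix $S$, the symbol $S|_L$ denotes the restriction of its quadratic form to the subspace $L$. We use three known results.
\begin{itemize}
\item[(A)] A finite convex function $\varphi$ is twice differentiable almost everywhere. Its pointwise Hessian $D^2\varphi$ is the density of the absolutely continuous part of its distributional Hessian, which is a nonnegative matrix-valued measure. If $A$ is a Borel set of points of twice differentiability, then $\int_A\det D^2\varphi\le|\nabla\varphi(A)|$. If $D^2\varphi(\eta)$ is invertible, the Legendre transform $\varphi^*$ is twice differentiable at $\nabla\varphi(\eta)$, with Hessian $D^2\varphi(\eta)^{-1}$. See \cite[Section 4 and Appendix]{Mc2}.
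\vskip.1cm
\item[(B)] Let $f,\rho\in L^1(\R^N)$ have the same integral, with $f>0$ and $\rho\ge0$ almost everywhere. There is a convex function $\varphi:\R^N\to\R$ whose gradient pushes $f\,d\eta$ forward to $\rho\,dx$. Moreover, $\rho(\nabla\varphi)\det D^2\varphi=f$ almost everywhere. See \cite{Bre,Mc1,Mc2}.
\vskip.1cm
\item[(C)] Let $X,Y$ be integrable real random variables with the same mean, such that $\mathbb E(X-t)_+\le\mathbb E(Y-t)_+$ for every $t\in\R$. Then their laws admit a coupling with $\mathbb E[Y\,|\,X]=X$. See \cite{St}.
\end{itemize}

\subsection{Two geometric lemmas}
\begin{definition}
A {\it balanced system} is a finite family of unit vectors $\nu_i$ and weights $\alpha_i>0$, with $\sum_i\alpha_i=1$ and $\sum_i\alpha_i\,\nu_i=0$.
\end{definition}
The convexity of $\Omega$ enters only through the next statement. It is a form of the reduction to polyhedra used in \cite{He,Pr,Br}.
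\begin{lemma}
\label{lm:balanced}
If $\Omega$ is a nonempty open convex set with $R_\Omega<+\infty$, there is a balanced system such that $\sum_i\alpha_i\,h_\Omega(\nu_i)\le R_\Omega$.
\end{lemma}
\begin{proof}
Suppose first that $\Omega$ is bounded, and take a maximal inscribed ball, with center $x_0$. The origin belongs to the convex hull of the outer normals at the contact points, since otherwise the ball could be translated and enlarged. By Carath\'eodory's theorem, at most $N+1$ of these normals form a balanced system. They satisfy $h_\Omega(\nu_i)=R_\Omega+\langle x_0,\nu_i\rangle$, which gives the claim.
\par
In general, assume that $0\in\Omega$ and apply the bounded case to $\Omega_j=\Omega\cap jB$. Allowing zero weights, we get systems $(\alpha_i^j,\nu_i^j)_{i=0}^N$. Along a subsequence, they converge to some $(\alpha_i,\nu_i)_{i=0}^N$. We have $h_{\Omega_j}\ge0$ and $h_\Omega(\nu_i)\le\liminf_j h_{\Omega_j}(\nu_i^j)$. It is then enough to discard the indices with $\alpha_i=0$ and pass to the limit.
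\end{proof}

\begin{lemma}
\label{lm:crofton}
If $E$ is a Borel set of finite measure, then $P_{N-1}(E)\le P(E)$. If the two sides are finite and equal, then $E$ is convex up to a null set.
\end{lemma}
\begin{proof}
We may assume that $P(E)<+\infty$. A subset of $\R$ with positive finite measure has perimeter at least $2$, with equality only if it is equivalent to an interval. By slicing \cite[Section 3.11]{AFP}, for every unit vector $\theta$ we get
\[
2\,\mathcal H^n(E_{\theta^\perp})\le\int_{\partial^*E}|\langle\nu_E,\theta\rangle|\,d\mathcal H^n.
\]
The average of $|\langle\nu_E,\theta\rangle|$ over $\theta$ is $2\,\omega_n/(N\omega_N)$, and the inequality follows.
\par
In case of equality, almost every line meets $E$ in an interval, up to a null set. Hence the continuous function $1_{tE}*1_{(1-t)E}$ vanishes almost everywhere outside $E$. This holds for almost every $t\in(0,1)$, and then for every $t\in(0,1)$ by continuity in $L^1$. If $x,y$ are density points of $E$, this function is positive near $t\,x+(1-t)\,y$. Thus the set of density points is convex.
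\end{proof}

\subsection{Properties of the drops}
\begin{lemma}
\label{lm:drops}
The set $D_\tau$ is convex and has inradius $R_\tau$. For $|\theta|=1$ we have $h_{D_\tau}(\theta)=H(\theta_N)$, where
\[
H(s)=r_\tau(s)\,\sqrt{1-s^2}+s\,z_\tau(s).
\]
With $a=a_\tau$ and $b=b_\tau$, we have
\begin{equation}
\label{codazzi}
b'=\frac{s\,(b-a)}{1-s^2},\qquad H'=z_\tau-s\,b,\qquad \frac{N-k}{n}\,b^{k-1}(b-a)=\frac{\tau\,a}{(1-s^2)^{n/2}}.
\end{equation}
If $a$ and $b$ are evaluated at $s=\xi_N$, then
\begin{equation}
\label{values}
|D_\tau|=\int_Ba\,b^n\,d\xi,\qquad P_k(D_\tau)=\int_B\left[\binom n{k-1}a\,b^{k-1}+\binom nk\,b^k\right]d\xi.
\end{equation}
Finally, $\tau\mapsto|D_\tau|/R_\tau^N$ is continuous, equals $\omega_N$ at $\tau=0$ and diverges as $\tau\to+\infty$.
\end{lemma}
\begin{proof}
The function $Q(b)=b^n-b^{k-1}$ vanishes at $1$ and has positive derivative on $[1,+\infty)$. The definition of $a$ reads
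\[
a=\frac{(N-k)\,b^{k-1}}{Q'(b)}=b-\frac{n\,Q(b)}{Q'(b)}.
\]
This gives the third identity in \eqref{codazzi}. Differentiating the first equation of \eqref{ab} gives the first one. Consequently
\[
r_\tau'=-\frac{s\,a}{\sqrt{1-s^2}},
\]
which yields the formula for $H'$. The profile of $D_\tau$ has slope $dr/dz=-s/\sqrt{1-s^2}$, and this is decreasing. Thus $D_\tau$ is convex, $s$ is the last component of the outer normal, and $H$ gives the support function. By \eqref{ab}, we also have $r_\tau(s)\to\tau^{1/n}$ as $s\to\pm1$.
\par
Since $n\,b^{N-k}-(k-1)\ge(N-k)\,b$, we have $a\le1\le b$. Hence $H'\le0$ on $(0,1)$ and $H\ge H(1)=R_\tau$. Therefore $D_\tau$ contains $R_\tau B$. It is contained in $\{|x_N|<R_\tau\}$, so its inradius is $R_\tau$.
\par
The volume formula follows from Fubini's theorem. The profile of $D_\tau+tB$ is obtained by replacing $(a,b)$ with $(a+t,b+t)$. Thus $|D_\tau+tB|=\int_B(a+t)(b+t)^n\,d\xi$, and \eqref{steiner} gives the formula for $P_k$.
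\par
Continuity in $\tau$ follows by dominated convergence, since $a\le1$ and $r_\tau\le b_\tau(0)$. Finally, $R_\tau\le1$ and $|D_\tau|\ge2\,\omega_n\,\tau\,R_\tau$, so the ratio diverges.
\end{proof}

\section{Three estimates}
\label{sec:3}

\subsection{The inradius}
\begin{lemma}
\label{lm:inradius}
Let $\Omega$ and $(\alpha_i,\nu_i)$ be as in Lemma \ref{lm:balanced}. Let $\varphi:\R^N\to\R$ be convex, with $\nabla\varphi\in\Omega$ almost everywhere. For every probability density $m$ on $\R^N$, we have
\[
R_\Omega\ge\sum_i\alpha_i\int_{\R^N}\langle D^2\varphi\,\nu_i,\nu_i\rangle\,M_{\nu_i}\,d\eta,\qquad\mbox{where}\quad M_\nu(\eta)=\int_0^{+\infty}m(\eta-t\,\nu)\,dt.
\]
\end{lemma}
\begin{proof}
Along almost every line with direction $\nu_i$, the function $\langle\nabla\varphi,\nu_i\rangle$ is nondecreasing and at most $h_\Omega(\nu_i)$. Thus, for almost every $\eta$,
\[
h_\Omega(\nu_i)-\langle\nabla\varphi(\eta),\nu_i\rangle\ge\int_0^{+\infty}\langle D^2\varphi(\eta+t\,\nu_i)\,\nu_i,\nu_i\rangle\,dt.
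\]
We multiply by $\alpha_i$ and sum. The gradient terms cancel, so the left-hand side is at most $R_\Omega$. Integration against $m$ and Tonelli's theorem give the result.
\end{proof}

\subsection{Balanced systems}
The next lemma compares an arbitrary balanced system with a pair of opposite vectors.
\begin{lemma}
\label{lm:order}
Let $0<T\le+\infty$. Let $\mu$ be a finite rotation invariant measure on $\{|\xi|<T\}$, with finite first moment. Let $g:(-T,T)\to(0,+\infty)$ be convex, with $g(s)\to+\infty$ as $s\nearrow T$ and $g(\xi_N)\in L^1(\mu)$. Given a balanced system, we set
\begin{equation}
\label{F}
F(\xi)=\sum_i\alpha_i\,g(\langle\xi,\nu_i\rangle),\qquad F_0(\xi)=\frac{g(\xi_N)+g(-\xi_N)}2.
\end{equation}
Let $J_0=j(F_0)\in L^1(\mu)$, where $j$ is a positive Borel function. Then there is a positive $J\in L^1(\mu)$ such that
\[
\int J\,d\mu=\int J_0\,d\mu\qquad\mbox{and}\qquad\int\ell(J,F)\,d\mu\ge\int\ell(J_0,F_0)\,d\mu,
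\]
for every concave function $\ell:(0,+\infty)^2\to\R$.
\end{lemma}
\begin{proof}
We may suppose that $\mu$ is a probability. By rotation invariance, $F$ and $F_0$ have the same mean. We claim that
\begin{equation}
\label{stoploss}
\int(F-t)_+\,d\mu\le\int(F_0-t)_+\,d\mu,\qquad\mbox{for every }t\in\R.
\end{equation}
Convexity gives $F\ge g(0)$ and $F_0\ge g(0)$, so equality holds for $t\le g(0)$. For $t>g(0)$, we choose $r\in(0,T)$ with $g(r)+g(-r)=2\,t$, and we set
\[
\psi(s)=g(s)-t-\frac{g(r)-g(-r)}{2\,r}\,s.
\]
This function is convex and vanishes at $\pm r$. Hence it is nonpositive on $[-r,r]$ and nonnegative elsewhere. Since the system is balanced, we have $F(\xi)-t=\sum_i\alpha_i\,\psi(\langle\xi,\nu_i\rangle)$. Therefore
\[
\begin{split}
\int(F-t)_+\,d\mu\le\sum_i\alpha_i\int\psi(\langle\xi,\nu_i\rangle)_+\,d\mu&=\int_{\{|\xi_N|>r\}}\psi(\xi_N)\,d\mu\\
&=\int_{\{|\xi_N|>r\}}(F_0-t)\,d\mu.
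\end{split}
\]
In the last step, the odd part of $\psi$ integrates to zero. This proves \eqref{stoploss}.
\par
By (C), there are random variables $X,Y$ with the laws of $F,F_0$ and such that $\mathbb E[Y\,|\,X]=X$. We write $\mathbb E[j(Y)\,|\,X]=\widetilde\jmath(X)$ and take $J=\widetilde\jmath(F)$. The pair $(\widetilde\jmath(X),X)$ is the conditional expectation of $(j(Y),Y)$ given $X$. The conclusion follows from Jensen's inequality.
\end{proof}

\subsection{The projections}
We identify $\R^N$ with $B$ through the diffeomorphism
\[
\xi=\nabla w(\eta)=\frac{\eta}{w(\eta)},\qquad\mbox{where}\quad w(\eta)=\sqrt{1+|\eta|^2}.
\]
Its differential and its Jacobian are given by
\[
G=D^2w=\frac{\mathrm{Id}-\xi\otimes\xi}{w},\qquad d\xi=\det G\,d\eta=w^{-N-2}\,d\eta.
\]
Until the end of Section \ref{sec:4}, functions of $\eta$ are also regarded as functions of $\xi$.

\begin{lemma}
\label{lm:projections}
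Let $\varphi:\R^N\to\R$ be convex. Suppose that $\nabla\varphi$ pushes a measure with almost everywhere positive density forward to $1_E\,dx$. If $a_1\le\dots\le a_N$ are the eigenvalues of $G^{-1}D^2\varphi$, then
\[
P_k(E)\ge\int_B\sigma_k(a_1,\dots,a_N)\,d\xi.
\]
\end{lemma}
\begin{proof}
Fix a $k-$dimensional subspace $L$, with orthogonal projection $\pi_L$. By Fubini's theorem, $E\setminus\pi_L^{-1}(E_L)$ is a null set. Thus $\pi_L\nabla\varphi\in E_L$ almost everywhere. For $y\in L^\perp$, the gradient of the convex function $\varphi(\cdot+y)$ on $L$ is $\pi_L\nabla\varphi$. By (A) applied in $L$, we get
\begin{equation}
\label{slice}
\int_L\det\big(D^2\varphi(x+y)|_L\big)\,dx\le\mathcal H^k(E_L),\qquad\mbox{for almost every }y\in L^\perp.
\end{equation}
At the point $\eta=x+y$, we have
\[
\det(G|_L)=w^{-k}\,(1-|\pi_L\xi|^2)=w^{-k-2}\,(1+|y|^2).
\]
We insert this in Lemma \ref{lm:grassmann}. All the powers of $w$ cancel, and we obtain
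\[
\sigma_k(a_1,\dots,a_N)\,\det G=\binom Nk\int\frac{\det(D^2\varphi(\eta)|_L)}{(1+|\pi_{L^\perp}\eta|^2)^{\frac{N+2}2}}\,dL.
\]
We now integrate in $\eta$ and use \eqref{slice}, together with
\[
\int_{\R^{N-k}}\frac{dy}{(1+|y|^2)^{\frac{N+2}2}}=\pi^{\frac{N-k}2}\,\frac{\Gamma(k/2+1)}{\Gamma(N/2+1)}=\frac{\omega_N}{\omega_k}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{teo:main}}
\label{sec:4}

We first compute the weight that Lemma \ref{lm:inradius} produces on the ball.
\begin{lemma}
\label{lm:weight}
Let $m=\det G/\omega_N$ and $|\nu|=1$. Then $\langle G\nu,\nu\rangle\,M_\nu=g(\langle\xi,\nu\rangle)\,\det G$, where
\[
g(s)=\frac1{\omega_N\,(1-s^2)^{n/2}}\int_{-1}^s(1-t^2)^{n/2}\,dt.
\]
The function $g$ is positive and convex on $(-1,1)$, it diverges at $1$, and
\begin{equation}
\label{even}
\frac{g(s)+g(-s)}2=\frac1{2\,\omega_n\,(1-s^2)^{n/2}}.
\end{equation}
\end{lemma}
\begin{proof}
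On a line $\eta=y+t\,\nu$ with $y\perp\nu$, we use the variable $s=\langle\xi,\nu\rangle$. Then
\[
w(\eta)=\frac{w(y)}{\sqrt{1-s^2}},\qquad\frac{ds}{dt}=\langle G\nu,\nu\rangle=\frac{1-s^2}{w(\eta)}.
\]
It follows that $\omega_N\,M_\nu(\eta)=w(y)^{-N-1}\int_{-1}^s(1-t^2)^{n/2}dt$, which gives the first claim. Formula \eqref{even} follows from $\omega_N=\omega_n\int_{-1}^1(1-t^2)^{n/2}dt$.
\par
To prove convexity, we put $v=(1+s)/2\in(0,1)$ and substitute $1+t=2\,v\,\vartheta$. We get
\[
g(s)=\frac{2\,v}{\omega_N}\int_0^1\left(\vartheta\,\frac{1-v\,\vartheta}{1-v}\right)^{\frac n2}d\vartheta=\frac{2\,v}{\omega_N}\int_0^1\vartheta^{\frac n2}\exp\left(\frac n2\sum_{l\ge1}\frac{1-\vartheta^l}{l}\,v^l\right)d\vartheta.
\]
This is a power series in $v$ with nonnegative coefficients, thus it is convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
If $|E|>\omega_NR_\Omega^N$, Lemma \ref{lm:drops} provides $\tau>0$ with $|D_\tau|/R_\tau^N=|E|/R_\Omega^N$. We fix any such $\tau$ and rescale, so that
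\[
|E|=|D_\tau|\qquad\mbox{and}\qquad R_\Omega=R_\tau.
\]
Otherwise, we take $\tau=0$ and rescale so that $|E|=|D_0|$. We set
\[
c=\binom n{k-1},\qquad d=\binom nk=\frac{N-k}{k}\,c,\qquad\Lambda=2\,\omega_n\,c\,\tau.
\]
In both cases we have $\Lambda R_\Omega=\Lambda R_\tau$.
\vskip.2cm\noindent
{\bf Part 1: a concave function.} For positive numbers $a,J,F$, we define
\[
\Phi(a;J,F)=c\,a\,b^{k-1}+d\,b^k+\Lambda\,F\,a,\qquad\mbox{where}\quad b=\left(\frac Ja\right)^{\frac1n},
\]
and $\ell(J,F)=\min_{a>0}\Phi(a;J,F)$. Since $k\le n$, each function $\Phi(a;\cdot,\cdot)$ is concave. Thus $\ell$ is concave as well. As a function of $\log a$, the quantity $\Phi$ is strictly convex and coercive. Its unique minimizer is characterized by
\begin{equation}
\label{critical}
c\,\frac{N-k}n\,b^{k-1}\,(b-a)=\Lambda\,F\,a.
\end{equation}
\par
Take a balanced system as in Lemma \ref{lm:balanced}. Let $F$ and $F_0$ be the functions \eqref{F} on $B$, with $g$ as in Lemma \ref{lm:weight}. We put
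\[
J_0(\xi)=a_\tau(\xi_N)\,b_\tau(\xi_N)^n,
\]
which is a function of $F_0$ by \eqref{ab} and \eqref{even}. By \eqref{even} and the last identity in \eqref{codazzi}, the number $a_\tau(\xi_N)$ solves \eqref{critical} for the pair $(J_0(\xi),F_0(\xi))$. Moreover,
\[
\int_BF_0\,d\xi=1\qquad\mbox{and}\qquad\int_BF_0\,a_\tau(\xi_N)\,d\xi=\frac12\int_{-1}^1a_\tau\,ds=R_\tau.
\]
From \eqref{values}, we get $\int_B\ell(J_0,F_0)\,d\xi=P_k(D_\tau)+\Lambda R_\tau$. Lemma \ref{lm:order}, applied to the Lebesgue measure on $B$, then yields a positive function $J$ with
\begin{equation}
\label{choice}
\int_BJ\,d\xi=|E|\qquad\mbox{and}\qquad\int_B\ell(J,F)\,d\xi\ge P_k(D_\tau)+\Lambda R_\tau.
\end{equation}
\par
In two cases we simply choose $J=J_0$. The first is $\tau=0$, when $J_0\equiv1$ and $\ell$ does not depend on $F$. The second is when all the $\nu_i$ are parallel: we then rotate them to $\pm e_N$, so that $F=F_0$.
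\vskip.2cm\noindent
{\bf Part 2: the inequality.} By (B), there is a convex function $\varphi$ whose gradient pushes $J\det G\,d\eta$ forward to $1_E\,dx$. The eigenvalues $a_1\le\dots\le a_N$ of $G^{-1}D^2\varphi$ are almost everywhere positive, with product $J$. For every $i$ we have
\begin{equation}
\label{rayleigh}
\langle D^2\varphi\,\nu_i,\nu_i\rangle\ge a_1\,\langle G\nu_i,\nu_i\rangle.
\end{equation}
Hence Lemmas \ref{lm:inradius} and \ref{lm:weight} give
\[
R_\Omega\ge\int_BF\,a_1\,d\xi.
\]
The geometric mean of $a_2,\dots,a_N$ is $b=(J/a_1)^{1/n}$. By the arithmetic-geometric mean inequality,
\begin{equation}
\label{amgm}
\sigma_k(a_1,\dots,a_N)=a_1\,\sigma_{k-1}(a_2,\dots,a_N)+\sigma_k(a_2,\dots,a_N)\ge c\,a_1\,b^{k-1}+d\,b^k.
\end{equation}
We combine these estimates with Lemma \ref{lm:projections} and \eqref{choice}, and obtain
\begin{equation}
\label{chain}
P_k(E)+\Lambda R_\Omega\ge\int_B\Phi(a_1;J,F)\,d\xi\ge\int_B\ell(J,F)\,d\xi\ge P_k(D_\tau)+\Lambda R_\tau.
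\end{equation}
This proves \eqref{main}. For $k=N-1$, Lemma \ref{lm:crofton} gives $P(E)\ge P(D_\tau)$.
\vskip.2cm\noindent
{\bf Part 3: the equality cases.} Suppose that $E$ is convex and $P_k(E)=P_k(D_\tau)$. Then equality holds throughout \eqref{chain}. Thus, almost everywhere, $a_1$ solves \eqref{critical} and equality holds in \eqref{amgm}. The latter forces $a_2=\dots=a_N=b$. Indeed, this is obvious for $N=2$, while for $N\ge3$ one of the indices $k-1,k$ belongs to $\{1,\dots,n-1\}$.
\par
Let $\tau>0$. By \eqref{critical} we have $a_1<b$, so the eigenvalue $a_1$ is simple. Since $\Lambda>0$ and $M_{\nu_i}>0$, equality holds almost everywhere in \eqref{rayleigh}, for every $i$. Each $\nu_i$ is then an eigenvector of $G^{-1}D^2\varphi$ for $a_1$, and so the $\nu_i$ are all parallel. By our convention, $\nu_i=\pm e_N$ and $(J,F)=(J_0,F_0)$. Uniqueness in \eqref{critical} gives $a_1=a_\tau(\xi_N)$ and $b=b_\tau(\xi_N)$. The eigenspaces are orthogonal with respect to $G$, therefore
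\begin{equation}
\label{hessian}
D^2\varphi=b_\tau\,G+(a_\tau-b_\tau)\,\frac{Ge_N\otimes Ge_N}{\langle Ge_N,e_N\rangle}\qquad\mbox{almost everywhere}.
\end{equation}
If $\tau=0$, all the eigenvalues equal $1$, and \eqref{hessian} holds again.
\par
Now consider $\varphi_0(\eta)=w(\eta)\,H(\xi_N)$, with $H$ as in Lemma \ref{lm:drops}. We have $\nabla_\eta\,\xi_N=Ge_N=(e_N-\xi_N\,\xi)/w$. By \eqref{codazzi},
\[
\nabla\varphi_0=b_\tau\,\xi+(z_\tau-\xi_N\,b_\tau)\,e_N,
\]
and one more differentiation shows that $D^2\varphi_0$ is the right-hand side of \eqref{hessian}. By (A), the function $\varphi-\varphi_0$ is convex, so it lies above an affine function $\langle x_0,\eta\rangle-C$. On the other hand, $\nabla\varphi\in E$ almost everywhere. Hence
\[
\varphi_0(\eta)+\langle x_0,\eta\rangle-C\le\varphi(\eta)\le\varphi(0)+h_E(\eta).
\]
We take $\eta=t\,\theta$, divide by $t$ and let $t\to+\infty$. This gives $h_{D_\tau}(\theta)+\langle x_0,\theta\rangle\le h_E(\theta)$, that is $x_0+D_\tau\subset\overline E$. The two sets have the same volume, so they agree up to a null set.
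\par
If $k=N-1$ and $P(E)=P(D_\tau)$, then $P(E)=P_{N-1}(E)$. By Lemma \ref{lm:crofton}, the set $E$ is convex up to a null set, and the same argument applies. The converse implications are clear.
\vskip.2cm\noindent
{\bf Part 4: uniqueness of the drop.} Suppose that two $k-$drops have the same inradius and the same volume. We apply Part 2 with $E=\Omega$ equal to each of them in turn, and find that they have the same $P_k$. By Part 3, they are congruent. The ratio between the radius of the flat faces and the radius of the equator is
\[
\frac{\tau^{1/n}}{b_\tau(0)}=\left(1-b_\tau(0)^{k-N}\right)^{\frac1n}.
\]
This is strictly increasing in $\tau$, hence the two drops coincide.
\end{proof}

\section{Two consequences}
\label{sec:5}

In this section $k=N-1$. For $\varrho\ge1$, let $T_\varrho$ be the interior of the convex hull of $B$ and the disc $\{(x',0):|x'|\le\varrho\}$. These sets have inradius $1$ and increase to the slab $\R^n\times(-1,1)$. The tangent hyperplanes at their regular boundary points touch $\partial B$. Thus $P(T_\varrho)=N\,|T_\varrho|$, by the divergence theorem. We also recall that every convex body satisfies (see for example \cite[Section 2]{PP})
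\begin{equation}
\label{geometric}
|K|\le R_K\,P(K)\le N\,|K|.
\end{equation}

\begin{proof}[Proof of Corollary \ref{coro:diagram}]
The conditions are necessary, by Theorem \ref{teo:main} and \eqref{geometric}. Conversely, fix $V>\omega_N$, the case $V=\omega_N$ being that of the ball. Let $D$ be the drop with inradius $1$ and volume $V$.
\par
For $0\le t<1$, the set $t\,D+(1-t)\,T_\varrho$ lies between $B$ and the slab, so it has inradius $1$. Its volume is continuous in $(t,\varrho)$. As a function of $\varrho$, it is strictly increasing, unbounded, and at most $V$ at $\varrho=1$. Hence exactly one value $\varrho(t)$ gives volume $V$, and it depends continuously on $t$. Call $K_t$ the corresponding set.
\par
We have $P(K_0)=N\,V$. The sets $K_t$ are uniformly bounded, since they are convex, contain $B$ and have volume $V$. Any Hausdorff limit as $t\to1$ contains $D$ and has the same volume, so it equals $\overline D$. Thus $P(K_t)\to I_N(V)$, and every intermediate value is attained.
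\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:q}]
The quantity to be minimized is continuous in $\tau$. By \eqref{geometric}, it is at least $(|D_\tau|/R_\tau^N)^{1-1/q}$, which diverges. Hence the minimum exists.
\par
By scaling, we assume that $R_\Omega=1$. On balls of radius $r$, the ratio $P/|\cdot|^{1/q}$ is proportional to $r^{-\beta}$, and $\beta>0$. So Theorem \ref{teo:main} gives
\[
P(E)\ge C_{N,q}\,|E|^{1/q},
\]
for every Borel set $E\subset\Omega$ of finite measure. For $u\in C_0^\infty(\Omega)$, the coarea formula and Minkowski's integral inequality yield
\[
\int_\Omega|\nabla u|\,dx\ge C_{N,q}\int_0^{+\infty}|\{|u|>t\}|^{\frac1q}\,dt\ge C_{N,q}\,\|u\|_{L^q(\Omega)}.
\]
Finally, let $D$ be a minimizing drop with inradius $1$. By mollifying $1_{(1-\varepsilon)D}$, we get $\lambda_{1,q}(D)\le C_{N,q}$. The same bound holds for the slab, since it contains $D$.
\end{proof}

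\begin{remark}[Isoperimetric ratios]
For an open bounded convex set, Corollary \ref{coro:q} and \eqref{geometric} give
\[
\lambda_{1,q}(\Omega)\ge C_{N,q}\left(\frac{P(\Omega)}{N\,|\Omega|}\right)^\beta.
\]
This is the analogue of \cite[Corollary 5.1]{Br}. The sets $T_\varrho$ with $\varrho\to+\infty$ show that it is sharp.
\end{remark}

\section{The logarithmic Sobolev constant}
\label{sec:6}

We write $\gamma$ for the standard Gaussian density on $\R^N$ and for the corresponding measure. Its one-dimensional version is $\gamma_1$. We also set $\chi(a)=1/a+\log a-1$, which is nonnegative for $a>0$.

\begin{proof}[Proof of Theorem \ref{teo:log}]
We follow the scheme of Section \ref{sec:4}, with $\gamma$ in place of the ball.
\vskip.2cm\noindent
{\bf Part 1: the one-dimensional model.} For $\tau>0$ and $s\in\R$, we define $a(s)\in(0,1)$ by
\begin{equation}
\label{agauss}
\left(\frac1a-1\right)e^{1/a}=\tau\,e^{s^2/2}.
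\end{equation}
Then $(1/a)'=s\,(1-a)$, and $a(s)\sim2/s^2$ at infinity. The integral $\int_0^{+\infty}a\,ds$ decreases continuously from $+\infty$ to $0$ as $\tau$ increases. We fix $\tau$ so that it equals $R_\Omega$. Then $z(s)=\int_0^sa\,dt$ maps $\R$ onto $(-R_\Omega,R_\Omega)$.
\par
We put $J_0=C\,a\,e^{1/a}$. By \eqref{agauss}, the product $J_0\,\gamma_1$ is a multiple of $a^2/(1-a)=O(s^{-4})$. We can therefore choose $C$ so that $\int J_0\,d\gamma_1=1$. The functions $s^2J_0$, $J_0/a$ and $J_0\log J_0$ also belong to $L^1(\gamma_1)$. We define a probability density $\rho_0$ on $(-R_\Omega,R_\Omega)$ by
\[
\rho_0(z(s))=\frac{J_0(s)\,\gamma_1(s)}{a(s)}=C\,e^{1/a(s)}\,\gamma_1(s).
\]
It satisfies $(\log\rho_0)'(z(s))=-s$ and $\rho_0(z(s))=O(s^{-2})$. Thus $u_0=\sqrt{\rho_0}$ belongs to $W^{1,2}_0((-R_\Omega,R_\Omega))$. An integration by parts gives
\[
4\int|u_0'|^2\,dz=\int s^2J_0\,d\gamma_1=\int\frac{J_0}a\,d\gamma_1.
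\]
Moreover,
\[
-\int\rho_0\log\rho_0\,dz=\int J_0\left(\log a-\log J_0+\frac{s^2}2\right)d\gamma_1+\frac12\log(2\pi).
\]
By approximation, we can use $u_0$ as a test function. We find
\begin{equation}
\label{model}
\delta\big((-R_\Omega,R_\Omega)\big)\le\int J_0\,\big(\chi(a)-\log J_0\big)\,d\gamma_1.
\end{equation}
\vskip.2cm\noindent
{\bf Part 2: the choice of the source measure.} For $m=\gamma$, we have $M_\nu(\eta)=g(\langle\eta,\nu\rangle)\,\gamma(\eta)$, where
\[
g(s)=\int_0^{+\infty}e^{st-t^2/2}\,dt.
\]
This function is convex, and its even part is $1/(2\,\gamma_1)$. We take a balanced system from Lemma \ref{lm:balanced} and define $F,F_0$ on $\R^N$ by \eqref{F}. We regard $a$ and $J_0$ as functions of $\eta_N$. Then $\int F_0\,a\,d\gamma=R_\Omega$.
\par
With $\Lambda=C\,\tau\sqrt{2/\pi}$, we consider the concave function
\[
\ell(J,F)=\min_{t>0}\big[J\,\chi(t)-J\log J+\Lambda\,F\,t\big].
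\]
The minimizer is the positive root of $\Lambda\,F\,t^2=J\,(1-t)$. By \eqref{agauss}, for the pair $(J_0,F_0)$ this root is $a$. Lemma \ref{lm:order} and \eqref{model} give a positive function $J$ with
\begin{equation}
\label{choicelog}
\int J\,d\gamma=1,\qquad\int\ell(J,F)\,d\gamma\ge\delta\big((-R_\Omega,R_\Omega)\big)+\Lambda R_\Omega.
\end{equation}
The same lemma, with the concave function $-J\log J$, shows that $J\log J\in L^1(\gamma)$. Since $J\,|\eta|^2/4\le J\log J+e^{|\eta|^2/4}$, the measure $J\,d\gamma$ has finite second moment.
\vskip.2cm\noindent
{\bf Part 3: transport.} Let $u\in C_0^\infty(\Omega)$ have unit $L^2$ norm. By (B), there is a convex function $\varphi$ whose gradient pushes $J\,d\gamma$ forward to $u^2dx$. Let $0<a_1\le\dots\le a_N$ be the eigenvalues of $D^2\varphi$. The Jacobian equation gives
\begin{equation}
\label{entropy}
-\int u^2\log u^2\,dx=\int J\left(\sum_l\log a_l-\log J+\frac{|\eta|^2}2\right)d\gamma+\frac N2\log(2\pi).
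\end{equation}
\par
The function $\psi_j(x)=\max_{|\eta|\le j}[\langle x,\eta\rangle-\varphi(\eta)]$ is convex and $j-$Lipschitz. For almost every $\eta$ with $|\eta|<j$, it agrees with $\varphi^*$ near $\nabla\varphi(\eta)$. In particular, $|\nabla\psi_j(\nabla\varphi(\eta))|\le|\eta|$ almost everywhere. By (A) and Young's inequality,
\[
\begin{split}
\int_{\{|\eta|<j\}}J\,\sum_l\frac1{a_l}\,d\gamma\le\int u^2\,\mathrm{tr}\,D^2\psi_j\,dx&\le-2\int u\,\langle\nabla u,\nabla\psi_j\rangle\,dx\\
&\le2\int|\nabla u|^2\,dx+\frac12\int|\eta|^2J\,d\gamma.
\end{split}
\]
We let $j\to+\infty$, add \eqref{entropy} and discard the terms $\chi(a_l)\ge0$ with $l\ge2$. This gives
\[
2\int|\nabla u|^2dx-\int u^2\log u^2\,dx-\frac N2\log(2\pi e^2)\ge\int J\,\big(\chi(a_1)-\log J\big)\,d\gamma.
\]
By Lemma \ref{lm:inradius}, we have $R_\Omega\ge\int F\,a_1\,d\gamma$. So the right-hand side is at least $\int\ell(J,F)\,d\gamma-\Lambda R_\Omega$, and \eqref{choicelog} proves the inequality.
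\par
For the slab, we use test functions $v(x')\,f(x_N)$, where $v^2$ approximates the standard Gaussian density on $\R^n$. They give the reverse inequality.
\end{proof}

For $p=1$, each level set of a function can be compared with a drop separately. For $p>1$, the energy couples the level sets, and our argument does not give the sharp value of $\lambda_{p,q}$. The results above support a positive answer to the following form of the question in \cite{Br}.

\begin{open}
Let $1<p<q<+\infty$ with $1/p-1/q<1/N$. Is it true, in every dimension and for all such exponents, that
\[
\lambda_{p,q}(\Omega)\ge\lambda_{p,q}\big(\R^{N-1}\times(-R_\Omega,R_\Omega)\big),
\]
for every open convex set $\Omega\subset\R^N$ with finite inradius?
\end{open}

\appendix

\section{An integral over subspaces}

\begin{lemma}
\label{lm:grassmann}
Let $S$ and $G$ be symmetric $N\times N$ matrices, with $G$ positive definite. If $a_1,\dots,a_N$ are the eigenvalues of $G^{-1}S$, then
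\[
\sigma_k(a_1,\dots,a_N)=\binom Nk\,(\det G)^{\frac k2}\int\frac{\det(S|_L)}{\det(G|_L)^{\frac{N+2}2}}\,dL.
\]
\end{lemma}
\begin{proof}
In every orthonormal basis, the left-hand side is the sum of the principal minors of order $k$ of $G^{-1/2}S\,G^{-1/2}$. Averaging over the bases, we get
\[
\sigma_k(a_1,\dots,a_N)=\binom Nk\,\mathbb E\left[\frac{\det(S|_L)}{\det(G|_L)}\right],
\]
where $L=G^{-1/2}L'$ and the subspace $L'$ is uniformly distributed. Thus $L$ has the law of the span of $k$ independent centered Gaussian vectors with covariance $G^{-1}$. By the linear Blaschke-Petkantschin formula \cite[Theorem 7.2.1]{SW}, its density with respect to $dL$ is a constant multiple of
\[
(\det G)^{\frac k2}\int_{L^k}e^{-\frac12\sum_j\langle Gx_j,x_j\rangle}\,|\det(x_1,\dots,x_k)|^{N-k}\,dx_1\dots dx_k.
\]
After a linear change of variables in $L$, this density becomes $C\,(\det G)^{k/2}\det(G|_L)^{-N/2}$, with $C=C(N,k)$. The case $G=\mathrm{Id}$ shows that $C=1$.
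\end{proof}

\end{document}
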